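# A Short Proof of the On-line PCA Loss Bound by Comparing Matrix Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of Warmuth and Kuzmin's loss bound for randomized on-line PCA on instances of norm at most one. The algorithm and the constants are unchanged, and all positive learning rates and all capped comparators are covered. The original analysis rests on the Golden–Thompson inequality and on the Pythagorean theorem for Bregman divergences. We replace the former by the observation that products of nonnegative matrices grow with their entries, and the latter by a check of signs.

## 1 Introduction

In on-line Principal Component Analysis a learner repeatedly picks a $k$-dimensional subspace of $\mathbb R^n$ and then pays the squared distance from the next instance to that subspace. The algorithm of Warmuth and Kuzmin [WK06b] keeps a density matrix, updates it multiplicatively, and caps its eigenvalues. Their main result, Theorem 5 of that paper, bounds its expected total loss in terms of the loss of any fixed comparator.

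The hard step is to bound the normalizer of the update, because the parameter and the loss matrix need not commute. This step is imported from [WK06a], where it is derived from the Golden–Thompson inequality. That inequality handles two arbitrary symmetric matrices, but in PCA the loss matrix $xx^\top$ has rank one.

The idea is to exploit this by a choice of basis. For any symmetric $H$ there is a basis in which $xx^\top$ is diagonal and the off-diagonal entries of $H$ are nonnegative, a reduction known from work on the BMV conjecture [Kat16]. In this basis one sees, entry by entry, that *penalizing the direction $x$ lowers its weight no more than penalizing all directions does*. Integrating this statement gives exactly the required bound.

We recall the algorithm, analyze its two steps, and then combine them. The proof uses only the spectral theorem, the exponential series and one-variable calculus. A separate section, not needed for the main theorem, treats loss matrices of higher rank.

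## 2 The Setting and the Algorithm

Fix $1\le k<n$ and put $m=n-k$. A density matrix is a real symmetric positive semidefinite matrix of trace one. Let $\mathcal B^n_m$ be the set of density matrices with all eigenvalues at most $1/m$. For density matrices $U,W$ with $W$ positive definite, the quantum relative entropy is
$$\Delta(U,W)=\operatorname{tr}\big(U(\log U-\log W)\big),\qquad\text{where } 0\log0=0 .$$

> **Algorithm 1** On-line PCA (Algorithm 3 of [WK06b])
>
> **input:** $\eta>0$ and a positive definite¹ $W^1\in\mathcal B^n_m$
>
> **for** $t=1,\dots,T$:
> 1. Draw a rank $k$ projection matrix $P^t$ with $\mathbb E[I-P^t]=mW^t$.
> 2. Receive $x^t$ and pay $\|x^t-P^tx^t\|_2^2$.
> 3. Set $\widehat W^t=\exp\big(\log W^t-\eta\,x^t(x^t)^\top\big)/Z_t$, where $Z_t$ makes the trace one.
> 4. Set $W^{t+1}=\operatorname{argmin}_{W\in\mathcal B^n_m}\Delta(W,\widehat W^t)$.

The expected loss in trial $t$ is $m\operatorname{tr}(W^tx^t(x^t)^\top)$, however the draw is implemented.

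The original paper implements the draw by a greedy decomposition. Systematic sampling [Mad49] shows directly that such a draw exists. Tile $[0,m)$ with half-open intervals of lengths $mw_i\le1$, where the $w_i$ are the eigenvalues of $W^t$. For $\xi$ uniform in $[0,1)$, the points $\xi,\xi+1,\dots,\xi+m-1$ hit exactly $m$ intervals, and they hit the $i$th with probability $mw_i$. Let $I-P^t$ project onto the corresponding $m$ eigenvectors.

¹ This is needed for $\log W^1$ to exist. For singular $W^1$ the update is read on the range of $W^1$, which has dimension at least $m$. Our proofs apply on that space, with the instances projected onto it. Comparators not supported there have infinite divergence from $W^1$.

## 3 Updating and Capping

We begin with the normalizer.

**Theorem 1.** *For any symmetric matrix $H$, any $x$ with $\|x\|_2\le1$ and any $\eta>0$,*
$$\operatorname{tr}e^{H}-\operatorname{tr}e^{H-\eta xx^\top}\ \ge\ (1-e^{-\eta})\,x^\top e^Hx .$$

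*Proof.* Assume $x\neq0$. Let $b_1=x/\|x\|_2$, and let $b_2,\dots,b_n$ be an orthonormal basis of $x^\perp$ that diagonalizes the quadratic form of $H$ on $x^\perp$. Choose their signs so that $b_1^\top Hb_i\ge0$ for $i\ge2$. In this basis the off-diagonal entries of $H$ are nonnegative and $xx^\top=\operatorname{diag}(\|x\|_2^2,0,\dots,0)$.

Adding $aI$ to $H$ multiplies both sides of the claim by $e^a$, so we may assume that the diagonal entries of $H$ are at least $\eta$. Then for $0\le s\le\eta$,
$$H-s\,xx^\top\ \ge\ H-sI\ \ge\ 0\qquad\text{entry by entry.}$$
These inequalities pass to all powers, and hence to the exponentials. Comparing the top left entries gives
$$x^\top e^{H-sxx^\top}x\ \ge\ e^{-s}\,x^\top e^Hx. \tag{1}$$
The left side equals $-\frac{d}{ds}\operatorname{tr}e^{H-sxx^\top}$, by termwise differentiation and cyclicity of the trace. Now integrate (1) over $[0,\eta]$. ∎

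For the capping step we need to know that relative entropy is positive. We include the standard argument.

**Fact 1** (Klein's inequality). *For density matrices $U,W$ with $W$ positive definite, $\Delta(U,W)\ge0$, with equality only if $U=W$.*

*Proof.* Let $(a_i)$ and $(b_j)$ be orthonormal eigenbases of $U$ and $W$, with eigenvalues $u_i$ and $w_j$. The numbers $(a_i^\top b_j)^2$ sum to one over either index, so
$$\Delta(U,W)=\sum_{i,j}(a_i^\top b_j)^2\Big(u_i\log\frac{u_i}{w_j}-u_i+w_j\Big).$$
The last factor is zero if $u_i=w_j$ and positive otherwise. Thus the sum is nonnegative. If it vanishes, then $a_i^\top(U-W)b_j=(u_i-w_j)\,a_i^\top b_j=0$ for all $i,j$. ∎

**Theorem 2.** *Let $V$ be a positive definite density matrix. Then $\Delta(\cdot,V)$ has a unique minimizer $C$ over $\mathcal B^n_m$. It is positive definite, and $\Delta(U,C)\le\Delta(U,V)$ for all $U\in\mathcal B^n_m$.*

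*Proof.* Work in a basis where $V=\operatorname{diag}(v_i)$. By continuity there is a $\gamma>0$ for which the numbers $c_i=\min(\gamma v_i,1/m)$ sum to one. The matrix $C=\operatorname{diag}(c_i)$ is positive definite and lies in $\mathcal B^n_m$. For every $U\in\mathcal B^n_m$ and every $i$,
$$(U_{ii}-c_i)\,\log\frac{c_i}{\gamma v_i}\ \ge\ 0,$$
because either the logarithm is zero, or $c_i=1/m$ and neither factor is positive. Sum over $i$. Since $\operatorname{tr}U=\operatorname{tr}C$, the terms with $\log\gamma$ cancel, leaving
$$0\le\operatorname{tr}\big((U-C)(\log C-\log V)\big)=\Delta(U,V)-\Delta(U,C)-\Delta(C,V).$$
By Fact 1, this gives both $\Delta(U,V)>\Delta(C,V)$ for $U\ne C$ and $\Delta(U,V)\ge\Delta(U,C)$. ∎

In particular, every $W^t$ in Algorithm 1 is well defined and positive definite.

## 4 The Loss Bound for On-line PCA

**Theorem 3** (Theorem 5 of [WK06b]). *Let $x^1,\dots,x^T$ have 2-norm at most one. For every $\eta>0$ and every $U\in\mathcal B^n_{n-k}$, the expected total loss of Algorithm 1 satisfies²*
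$$\sum_{t=1}^T(n-k)\operatorname{tr}\big(W^tx^t(x^t)^\top\big)\le(n-k)\,\frac{\eta\sum_{t=1}^T\operatorname{tr}\big(Ux^t(x^t)^\top\big)+\Delta(U,W^1)-\Delta(U,W^{T+1})}{1-e^{-\eta}} .$$

*Proof.* Write $S^t=x^t(x^t)^\top$. Theorem 1 with $H=\log W^t$ gives
$$-\log Z_t\ \ge\ 1-Z_t\ \ge\ (1-e^{-\eta})\operatorname{tr}(W^tS^t).$$
By Theorem 2 with $V=\widehat W^t$, we therefore have
$$
\begin{aligned}
\Delta(U,W^t)-\Delta(U,W^{t+1})&\ge\Delta(U,W^t)-\Delta(U,\widehat W^t)\\
&=-\eta\operatorname{tr}(US^t)-\log Z_t\\
&\ge-\eta\operatorname{tr}(US^t)+(1-e^{-\eta})\operatorname{tr}(W^tS^t).
\end{aligned}\tag{2}
$$
The left side telescopes over $t$, and rearranging gives the claim. ∎

To read off a regret bound, take $W^1=I/n$ and $U=(I-P)/m$, where $P$ is the best rank $k$ projection in hindsight. Let $L$ be the total loss of $P$. As noted in [NKW13], $m\Delta(U,W^1)=m\log\frac nm\le k$. Since $\eta/(1-e^{-\eta})\le1+\eta$, the expected total loss is at most $(1+\eta)(L+k/\eta)$. If a positive bound $B\ge L$ is known in advance, then $\eta=\sqrt{k/B}$ yields
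$$(\text{expected total loss})-L\ \le\ 2\sqrt{kB}+k .$$

² The last divergence must carry the index $T+1$, which is also what the telescoping sum in [WK06b] produces. With index $T$ the inequality would fail for $T=1$ and $Ux^1=0\ne x^1$.

## 5 Loss Matrices of Higher Rank

A footnote in [WK06b] extends the bound to symmetric loss matrices whose eigenvalues have range at most one. This needs a sign condition, since the bound fails for $S^t=-I$ and $U=W^1$. For positive semidefinite losses the extension holds, and only inequality (1) needs a different justification.

**Theorem 4.** *Theorem 3 remains true if, in the update and in the losses, each $x^t(x^t)^\top$ is replaced by a symmetric matrix $S^t$ with eigenvalues in $[a_t,a_t+1]$ for some $a_t\ge0$.*

*Proof.* Adding $aI$ to a loss matrix leaves the iterates unchanged. For $a\ge0$ it changes the last line of (2) by $a(1-e^{-\eta}-\eta)\le0$. So it suffices to consider a loss matrix $S$ with eigenvalues in $[0,1]$.

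For symmetric $H$, put $A=H-sS$ and $f(s)=\operatorname{tr}(Se^A)=-\frac d{ds}\operatorname{tr}e^A$. Duhamel's formula for the derivative of the exponential reads
$$\frac d{ds}e^A=-\int_0^1e^{\theta A}Se^{(1-\theta)A}\,d\theta .$$
In an eigenbasis of $A$, with eigenvalues $\lambda_i$, convexity of the scalar exponential gives
$$-f'(s)=\sum_{i,j}S_{ij}^2\int_0^1e^{\theta\lambda_i+(1-\theta)\lambda_j}d\theta\le\sum_{i,j}S_{ij}^2\,\frac{e^{\lambda_i}+e^{\lambda_j}}2=\operatorname{tr}(S^2e^A)\le f(s).$$
Hence $f(s)\ge e^{-s}f(0)$ for $s\ge0$, which is the analogue of (1). Integrating, we obtain
$$\operatorname{tr}e^H-\operatorname{tr}e^{H-\eta S}\ge(1-e^{-\eta})\operatorname{tr}(Se^H),$$
and (2) follows as before. ∎

## 6 Conclusions

We proved the on-line PCA bound by choosing one basis for the update and another for the capping, and comparing real numbers in each. The telescoping of relative entropies in (2) is the same as in [WK06b]. The simplification lies in the two estimates that feed it.

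For the normalizer, the earlier proofs of this bound that we know [WK06b, WK08] combine the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ with a matrix form of Jensen's inequality, following [TRW05, WK06a]. Golden–Thompson in turn is usually derived from the Lie product formula and an inequality for traces of powers [Bha97], or from tensor powers and pinching [SBT17]. The proof of Theorem 1 replaces this whole chain and loses nothing in the constant.

For the projection, [WK06b] uses an eigenvalue inequality for traces to reduce to vectors, and quotes the generalized Pythagorean theorem. Both the capping formula and the Pythagorean inequality are known [HW01, WK06b]. Theorem 2 verifies them together, by checking the optimality condition one coordinate at a time.

The reduction to nonnegative entries is not ours. Katsnelson [Kat16] used it for the rank one case of the BMV conjecture, and (1) also follows from Stahl's much deeper solution of the full conjecture [Sta13]. Entrywise positivity appears in connection with Golden–Thompson in [CL22]. Our contribution is to bound the PCA normalizer by comparing $H-sxx^\top$ with $H-sI$, an argument we have not seen in on-line learning. The estimate of $f'$ in Section 5 is the classical bound on the Duhamel two-point function (see [DLS78]). Related second-order analyses of matrix updates appear in [ALO15, CDST19].

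Our choice of signs depends on the loss matrix having rank one. We do not know whether Theorem 4 also has a proof by comparing entries.
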